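\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\real}[1]{\mathbb{R}^{#1}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ep}{\epsilon}
\newcommand{\f}{\mathrm{f}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Nearly Bayes-Optimal Estimation of Attitude and Gauss--Markov Gyro Bias, Uniformly over Vector Measurement Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}
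\maketitle

\begin{abstract}
In this paper, a finite-dimensional filter for the attitude and a time-varying gyro bias is constructed and compared with the exact Bayesian filter on $\SO\times\real{n}$.
The gyro has nondegenerate, possibly anisotropic white noise and a stable Gauss--Markov bias, both of amplitude $\ep\le1$.
The initial attitude is uniformly distributed, and known reference vectors are measured in isotropic white noise.
Three quantities are shown to be at most $M(1+\ep^2T)$ on any interval $[0,T]$: the integrated excess mean square error of the attitude weighted by the sensor information, the integrated excess mean square error of the normalized bias, and the expected Kullback--Leibler divergence of the exact posterior of the bias path from an explicit Gaussian law.
The constant $M$ depends only on the normalized gyro model.
It is the same for all deterministic angular velocity inputs, reference directions, sensor precisions and measurement schedules.
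Neither observability nor a small attitude error is assumed.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} best mean square estimate of the attitude and the gyro bias is the mean of their posterior distribution on $\SO\times\real{n}$.
This distribution obeys a stochastic partial differential equation, so practical filters replace it with a finite list of parameters.
The standard choice is the multiplicative extended Kalman filter (MEKF) \cite{lms}, which keeps a Gaussian distribution in local coordinates.
Its derivation requires a small error about every axis.
This fails at start-up, after a long outage, and at all times if only one fixed direction is measured.

Directional statistics offers global alternatives.
A density on $\SO\times\real{n}$ is propagated in \cite{markley}, and the matrix Fisher distribution is used for the attitude alone in \cite{lee}.
Wang and Lee \cite{mfg} introduced the matrix Fisher--Gaussian (MFG) distribution to include the bias, and their simulations show an advantage over MEKF for large uncertainties.
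A related conjugate family is developed in \cite{bcd}.
In the last three works, the distribution is repeatedly fitted to the chosen family.
The quality of a single fit does not determine how much is lost after many steps.
This leaves a basic question: can a filter of fixed size stay close to the exact Bayesian filter for attitude and bias, however large or anisotropic the attitude uncertainty becomes?

The available guarantees answer different questions.
Stability is known for observers with bias \cite{mahony,martin}, locally for the invariant Kalman filter \cite{iekf}, and almost globally for a matrix Fisher filter without bias or noise \cite{fast}.
An intrinsic Cram\'er--Rao bound is given in \cite{crb}.
For deterministic filtering without bias, the optimality gap is bounded in \cite{coote,zamani} in terms of the filter's own tracking error.
The closest results in kind are those of Picard \cite{picard86,picard91}, who compares approximate and exact filters in Euclidean space.
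They concern small-noise limits of a given model, under injectivity or detectability conditions.

In this paper, we answer the question affirmatively for a stable Gauss--Markov bias, nondegenerate white gyro noise, a uniform initial attitude, and reference vectors measured in isotropic white noise on a deterministic schedule.
If the gyro errors have amplitude $\ep$, the loss relative to the exact filter is at most $M(1+\ep^2T)$ over $[0,T]$, in the senses of Theorem~\ref{thm:main}.
The time $\ep^{-2}$ is the scale on which the unaided gyro drifts by a radian.
Thus only a bounded amount is lost per drift time, whatever the sensors deliver in that time.
To our knowledge, no earlier attitude and bias filter has been shown to have a loss relative to the exact filter that is bounded independently of the sensors.

The starting point is the vector $\nu_R$ through which MFG couples the attitude to the bias.
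Up to a sign and a fixed rotation, it is the gradient of the logarithm of the matrix Fisher density.
We propagate a corrected version of this gradient, and show that one Newton step with it gives the posterior mean of the attitude to second order, once the bias and the anisotropic part of the gyro noise are given.
The step is affine in these Gaussian variables, so they can be integrated out by a Kalman filter.
The resulting filter differs from that of \cite{mfg}, and the pure random walk bias used there is not covered.

Several ingredients are borrowed.
Recursive Wahba problems with fading memory appear in \cite{shuster}, a separate bias filter in \cite{friedland}, and linearization about an auxiliary global estimate in \cite{xkf}.
We use integration by parts on path space in the spirit of \cite{picard86,picard91}, the martingale decomposition of \cite{gordin}, and the relation between relative entropy and mismatched filtering \cite{weissman}.

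Section II formulates the problem, and Section III presents the filter and the main theorem.
The conditional attitude problem is analyzed in Section IV, and the proof is completed in Section V.
Section VI concludes the paper.

\section{Problem Formulation}

\subsection{Notations and Some Facts}

The hat map is defined by $\hat vw=v\times w$, and $\vee$ is its inverse.
We write $\langle X,Y\rangle=\tr(X^TY)$, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.
For $X\in\real{3\times3}$, let
\[
X^\sharp=\tr(X)I-X,\qquad \nu(X)=(X-X^T)^\vee .
\]
For symmetric $K$ and $v,w\in\real3$,
\begin{equation}\label{eq:facts}
\langle X,\hat v\rangle=v\cdot\nu(X),\qquad \nu(K\hat v)=K^\sharp v,\qquad Kv\times w+v\times Kw=K^\sharp(v\times w).
\end{equation}
Hence $\nu(FR^T)$ is the gradient of the matrix Fisher exponent $\langle F,R\rangle$ along $e^{\hat v}R$.
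Suppose $R,\bar R\in\SO$, and $\Delta=R\bar R^T$ is the rotation by $\theta$ about the unit vector $a$.
With $z=2\sin(\theta/2)a$, the Rodrigues formula gives
\begin{equation}\label{eq:z}
\Delta+\Delta^T-2I=zz^T-|z|^2I,\qquad |K^{1/2}(R-\bar R)|^2=z^TK^\sharp z\quad(K\succeq0).
\end{equation}
Stochastic integrals are estimated throughout by the Burkholder and Minkowski inequalities: for $p\ge2$, the $L^p$ norm of $\int g\,dW$ is at most a constant times $(\int\|g\|_p^2\,du)^{1/2}$.

\subsection{Gyroscope and Measurement Models}

The attitude $R\in\SO$, the normalized bias state $x\in\real n$ and the measurement $Z\in\real{N_v\times3}$ follow
\begin{gather}
R^T\circ dR=(\Omega_t\,dt+\ep Cx\,dt+\ep H\,dW_u)^\wedge,\label{eq:R}\\
dx=Ax\,dt+B\,dW_v,\label{eq:x}\\
dZ=L_tR\,dt+dV.\label{eq:Z}
\end{gather}
Here $\circ$ denotes the Stratonovich differential, and $W_u,W_v,V$ are standard Wiener processes.
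As in \cite{mfg}, the gyro reading $\Omega$ is treated as a given input.
The $j$-th row of $L_t$ is $\alpha_j(t)a_j(t)^T$, so the $j$-th sensor measures the body-frame vector $R^Ta_j$ with precision $\alpha_j^2$.
An outage corresponds to $L_t=0$, and a sample is modeled by a short pulse.
Let $\Gamma=L^TL$.

\begin{assumption}\label{as}
The matrix $A$ is Hurwitz, $HH^T\succeq I$, and $0<\ep\le1$.
The functions $\Omega$ and $L$ are deterministic, measurable and locally bounded.
The attitude $R_0$ is uniform on $\SO$, and $x_0$ is centered Gaussian with covariance $\Sigma_x$.
The variables $R_0,x_0,W_u,W_v,V$ are independent.
\end{assumption}

For a nonsingular white noise matrix, $HH^T\succeq I$ is a normalization of $\ep$.
We write $a\lesssim b$ if $a\le Mb$ for a constant $M$ that depends only on $(A,B,C,H,\Sigma_x)$, and on $p$ when an $L^p$ norm appears.
The letter $\gamma$ denotes positive constants of the same kind.

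Let $\dot U=U\hat\Omega$ with $U_0=I$.
We replace $R$ and $dZ$ by $RU^T$ and $dZ\,U^T$.
This preserves \eqref{eq:Z} and all the errors considered below, and estimates are returned to the original frame by multiplying by $U$ on the right.
Put $C_t=U_tC$ and $D_t=U_t(HH^T-I)^{1/2}$.
Without changing the law of $(R,x,Z)$, we may then write \eqref{eq:R} in the It\^o form
\begin{equation}\label{eq:Rito}
dR=R(\ep\,dW+d\Theta)^\wedge+\ep^2RS_t\,dt,\qquad d\Theta=b\,dt+\ep D_t\,dW',\qquad b=\ep C_tx .
\end{equation}
Here $W,W'$ are independent Wiener processes that replace $W_u$, and $S_t$ is symmetric and deterministic with $|S_t|\lesssim1$.

Let $\cZ_t$ be the filtration of $Z$, and $\cG_t$ that of $(Z,x_0,W',W_v)$.
Define
\[
R^*_t=\E[R_t|\cZ_t],\qquad x^*_t=\E[x_t|\cZ_t],\qquad R^\dagger_t=\E[R_t|\cG_t],\qquad \delta_t=\|R_t-R_t^*\|_2 .
\]
Thus $(R^*,x^*)$ is the exact Bayesian filter, and $\delta_t$ is its root mean square attitude error.

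\section{Estimator for Attitude and Gyroscope Bias}

\subsection{Construction}

First, the deterministic gains are obtained from
\begin{align}
\dot J&=\Gamma^\sharp+\ep^2(I-J^2),& J_0&=I,\label{eq:J}\\
\dot{\bar K}&=\Gamma+\ep^2(\tfrac12I-\bar K^2),& \bar K_0&=\tfrac12I.\label{eq:Kbar}
\end{align}
Let $\kappa$ be the smallest eigenvalue of $J$, and set
\[
K=\tfrac12\tr(J)I-J,\qquad \Lambda=K+\kappa I,\qquad \Pi=\tfrac12I+\Lambda K-\tfrac12\tr(J^2)I+J^2 .
\]
Since $X\mapsto\frac12\tr(X)I-X$ inverts $\sharp$, we have
\begin{equation}\label{eq:K}
K^\sharp=J,\qquad \dot K=\Gamma-\ep^2\Lambda K+\ep^2\Pi .
\end{equation}

Second, two matrix Fisher parameters are propagated from $\bar F_0=F_0=0$:
\begin{align}
d\bar F&=L^TdZ-\ep^2\bar K\bar F\,dt,\qquad \bar R\in\operatorname*{arg\,max}_{Q\in\SO}\langle\bar F,Q\rangle,\label{eq:Fbar}\\
dF&=L^TdZ-\ep^2(\Lambda F-\Pi\bar R)\,dt.\label{eq:F}
\end{align}
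The reference attitude $\bar R$ is any Borel choice of the maximizer, which is found by the singular value decomposition.
It need not be continuous in time.

Third, let $\cT(X)=\nu(\Lambda X)-J\nu(X)$.
Define the unobserved variables $\tilde F\in\real{3\times3}$ and $c\in\real3$, both starting at zero, by
\begin{equation}\label{eq:hidden}
d\tilde F=-\ep^2\Lambda\tilde F\,dt+F\,d\hat\Theta,\qquad \dot c=-\ep^2Jc+\ep^2\cT(G\bar R^T),\qquad G=F+\tilde F .
\end{equation}
The matrix $\tilde F$ is the first order effect of $\Theta$ on the matrix Fisher parameter.
The vector $c$ changes the forgetting rate of the gradient to $\ep^2J$.
The associated Newton step is
\begin{equation}\label{eq:newton}
\cN(Q)=Q+\big(J^{-1}[\nu(GQ^T)+c]\big)^\wedge Q,\qquad R^\oo=\cN(\bar R).
\end{equation}
In terms of $\zeta=(\tilde F,c,x)\in\real{12+n}$, equations \eqref{eq:x}, \eqref{eq:hidden} and \eqref{eq:newton} take the form
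\begin{equation}\label{eq:lin}
d\zeta=(\mathsf A\zeta+\mathsf a)\,dt+\mathsf B\,d(W',W_v),\qquad \mathrm{vec}(LR^\oo)=\mathsf C\zeta+\mathsf c,
\end{equation}
where all the coefficients are $\cZ_t$-adapted.

\begin{definition}\label{def:filter}
The proposed filter consists of \eqref{eq:J}--\eqref{eq:F} and the Kalman--Bucy equations
\begin{equation}\label{eq:KB}
\begin{aligned}
d\zeta^\f&=(\mathsf A\zeta^\f+\mathsf a)\,dt+\Sigma\mathsf C^T\big(\mathrm{vec}\,dZ-(\mathsf C\zeta^\f+\mathsf c)\,dt\big),\\
\dot\Sigma&=\mathsf A\Sigma+\Sigma\mathsf A^T+\mathsf B\mathsf B^T-\Sigma\mathsf C^T\mathsf C\Sigma,
\end{aligned}
\end{equation}
with $\zeta^\f_0=0$ and $\Sigma_0=\mathrm{diag}(0,0,\Sigma_x)$.
The bias estimate $x^\f$ is the last block of $\zeta^\f$.
The attitude estimate $R^\f$ is $R^\oo$ evaluated at $\zeta^\f$.
\end{definition}

The dimension of the filter depends only on $n$.

\subsection{Main Result}

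Let $\mathcal P_T$ be the exact posterior law of the path $(x_t)_{t\le T}$ given $\cZ_T$.
Let $\mathcal Q_T$ be the Gaussian law assigned to this path by the Kalman smoother associated with \eqref{eq:KB}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, there is a constant $M$, depending only on $(A,B,C,H,\Sigma_x)$, such that for all $\ep$, $\Omega$, $L$ and $T>0$,
\begin{align}
\int_0^T\E|L_t(R_t^\f-R_t^*)|^2\,dt&\le M(1+\ep^2T),\label{eq:a}\\
\E\,\KL(\mathcal P_T\,\|\,\mathcal Q_T)&\le M(1+\ep^2T),\label{eq:b}\\
\int_0^T\E|x_t^\f-x_t^*|^2\,dt&\le M(1+\ep^2T),\label{eq:c}\\
\ep^2\int_0^T\frac{\E|R_t^\f-R_t^*|}{\delta_t(\delta_t+\ep)}\,dt&\le M(1+\ep^2T).\label{eq:d}
\end{align}
\end{theorem}

By orthogonality, the integrands in \eqref{eq:a} and \eqref{eq:c} are exactly the excess mean square errors over the Bayesian filter.
Inequality \eqref{eq:b} states that the bias posterior is Gaussian up to $O(\ep^2)$ nats per unit time in the long run, even if the attitude posterior is spread around a whole circle.
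Inequality \eqref{eq:d} also covers the directions and times that are not measured.
On average over $T\ge\ep^{-2}$, the distance between the two filters is a fraction $O(\delta_t+\ep)$ of the optimal error.

\begin{remark}
Suppose $\Gamma=\alpha^2I$ with a constant $\alpha\ge\ep$.
Then $\kappa\to(1+2\alpha^2/\ep^2)^{1/2}$, and by Lemma~\ref{lem:stein} below, $\delta_t^2$ is eventually of order $\ep/\alpha$.
By \eqref{eq:a}, the long-run average of $\E|R^\f-R^*|^2$ is at most $M\ep^2/\alpha^2$.
The excess mean square error is therefore at most of the order of the square of the optimal mean square error.
\end{remark}

\begin{remark}
Like $R^*$, the matrix $R^\f$ need not be a rotation, but \eqref{eq:d} also holds for the rotation nearest to it.
Indeed, the distance of that rotation from $R^*$ is at most $2|R^\f-R^*|+\mathrm{dist}(R^*,\SO)$.
By \eqref{eq:z}, $R^*=(I+\hat\eta+\frac12\E[\hat z^2|\cZ_t])\bar R$ with $|\eta|\le\E[|z|\,|\cZ_t]$.
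Comparison with $e^{\hat\eta}\bar R$ gives $\E\,\mathrm{dist}(R^*,\SO)\lesssim\E|z|^2\lesssim\delta_t^2$, by Lemmas~\ref{lem:mom} and \ref{lem:stein}.
\end{remark}

\section{Attitude Estimation Conditioned on the Bias}

In this section, we show that $R^\oo$ approximates $R^\dagger$.
The error in each row of $R$ must be of the order of the variance of that row, although the variances of different rows may have an arbitrarily large ratio.

\subsection{Properties of the Gains}

At a given time, components are taken in a right-handed orthonormal eigenbasis $e_1,e_2,e_3$ of $J$.
This basis is never differentiated.
The eigenvalues of $J$, $K$, $\Lambda$ and $\Pi$ are $\kappa=\kappa_1\le\kappa_2\le\kappa_3$, $k_1\ge k_2\ge k_3$, $\lambda_i=k_i+\kappa$ and $\pi_i$, respectively.
Then $\kappa_l=k_i+k_j$ for $\{i,j,l\}=\{1,2,3\}$.
We write $\kappa(u)$ for the value of $\kappa$ at time $u$, and let $\varpi=(\kappa_3^2-\kappa_2^2)/2$.
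Differential inequalities hold almost everywhere.

\begin{lemma}\label{lem:gain}
We have $\kappa\ge1$, $k_3\ge0$, $\bar K\succeq\frac12I$, $\bar K^\sharp\succeq J$, and
\[
\dot\kappa\ge-\ep^2\kappa^2,\qquad \dot k_3\ge\ep^2(\varpi-\tfrac12\kappa^2),\qquad |\Pi|\lesssim\varpi+\kappa^2\lesssim\kappa\kappa_3 .
\]
\end{lemma}
\begin{proof}
Equation \eqref{eq:K} reads $\dot K=\Gamma+\ep^2(\frac12I-\mathrm{diag}(g_1,g_2,g_3))$, where
\begin{equation}\label{eq:g}
g_1=k_1^2+k_1\kappa-k_2k_3,\qquad g_2=\tfrac12\kappa^2+\varpi,\qquad g_3=\tfrac12\kappa^2-\varpi,\qquad \pi_i=\tfrac12+\lambda_ik_i-g_i .
\end{equation}
The smallest eigenvalue of a Lipschitz symmetric matrix $X$ has derivative $e^T\dot Xe$ almost everywhere, where $e$ is a corresponding unit eigenvector.
This gives $\dot\kappa\ge\ep^2(1-\kappa^2)$, so $\kappa\ge1$.
It also gives $\bar K\succeq\frac12I$ and the inequality for $\dot k_3$.
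If $k_3<0$, then $\kappa_3>\kappa_1+\kappa_2$ and so $\dot k_3>0$.
Hence $k_3\ge0$.
The bound on $\Pi$ follows from \eqref{eq:g}, $k_2\le\kappa$, and $\kappa_3-\kappa_2=k_2-k_3\le\kappa$.

Finally, $(\bar K^2)^\sharp\preceq(\bar K^\sharp)^2$.
Thus $X=\bar K^\sharp-J$ satisfies $X_0=0$ and $\dot X\succeq-\frac12\ep^2(YX+XY)$ with $Y=\bar K^\sharp+J$, which implies $X\succeq0$.
\end{proof}

The inequality $k_3\ge0$ says that the two largest eigenvalues of $J$ differ by at most the smallest.
One may think of $e_1$ as the heading axis and of $e_2,e_3$ as the tilt axes.
In particular,
\begin{equation}\label{eq:order}
\kappa\le\lambda_i\le2\kappa_l\quad(i\ne l),\qquad \lambda_2,\lambda_3\le2\kappa,\qquad \kappa_3\le\lambda_1\le2\kappa_2 .
\end{equation}
For cyclic $(i,j,l)$,
\begin{equation}\label{eq:comp}
\nu(X)_l=X_{ji}-X_{ij},\qquad \cT(X)_l=(\kappa-k_i)X_{ji}-(\kappa-k_j)X_{ij}.
\end{equation}
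Since $|\kappa-k_i|\le\lambda_i$ and $\min(\lambda_i,\lambda_j)\le2\kappa$, it follows that, for $a\in\{\frac12,1\}$,
\begin{equation}\label{eq:alg}
|J^{-a}\nu(X)|\lesssim|\Lambda^{-a}X|,\qquad |J^{-1}\cT(X)|\lesssim\sqrt\kappa\,|\Lambda^{-1/2}X|,\qquad |\Lambda(J^{-1}v)^\wedge|\lesssim|v| .
\end{equation}

For a fixed terminal time $t$, let $\mu_u=\ep^2\int_u^t\kappa(s)\,ds$.
From $\dot\kappa\ge-\ep^2\kappa^2$ we obtain, for $u\le s\le t$,
\begin{equation}\label{eq:mu}
\kappa(u)\le\kappa(t)e^{\mu_u},\qquad e^{\mu_u-\mu_s}\ge1+\ep^2\kappa(u)(s-u).
\end{equation}
The next two lemmas describe the memory of the filter.
They are proved in the Appendix.

\begin{lemma}\label{lem:h}
Let $\dot h=\ep^2Jh$ on $[0,t]$ with $|h_t|=1$.
Then $|h_u|\le e^{-\mu_u}$, and
\begin{gather}
\ep^2\int_0^t|J^{1/2}h|^2du\le\tfrac12,\qquad \int_0^t(t-u)|\dot h|^2du\le\tfrac12,\label{eq:h2}\\
\int_0^t\sqrt{\kappa}\,|\dot h|\,du\lesssim\sqrt{\kappa(t)},\qquad \int_0^t|\dot h|\,du\lesssim\ell_t .\label{eq:h1}
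\end{gather}
Here $\ell_t\ge2^{-1/4}$ is a deterministic function, independent of $h_t$, which satisfies
\begin{equation}\label{eq:budget}
\int_0^T\big(|L\Lambda^{-1}|^2+\ep^2\big)\ell_t^2\,dt\lesssim1+\ep^2T .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:xi}
Let $\dot\xi=\ep^2\Lambda\xi$ on $[0,t]$ with $|\Lambda_t^{1/2}\xi_t|=1$.
For $s\le t$,
\begin{gather}
\int_0^s\big(|L\xi|^2+\ep^2|\Lambda\xi|^2\big)du\lesssim e^{-\mu_s/3},\qquad \ep^2\int_0^t|\Lambda\xi|\,du\lesssim1,\label{eq:xi1}\\
\ep^2\int_0^t|\xi||\Pi|\kappa^{-1/2}\,du\lesssim1.\label{eq:xi2}
\end{gather}
Also, \eqref{eq:xi1} with $s=t$ holds if $\Lambda$ is replaced by $\bar K$ throughout.
\end{lemma}

\subsection{Moments}

The memory of the filter can be as long as $\ep^{-2}$, so the bias cannot be bounded by its magnitude.
Instead, we use the fact that it averages out.
For a bounded deterministic scalar function $f$ on $[0,t]$, let
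\[
\psi^f_u=\ep\,\Xi^f_ux_u,\qquad \Xi^f_u=\int_u^tf_sC_se^{A(s-u)}ds .
\]
Then $\psi^f_t=0$ and $d\psi^f=-fb\,du+\ep\Xi^fB\,dW_v$.
Hence, for a continuous semimartingale $X$ that has no covariation with $W_v$,
\begin{equation}\label{eq:gordin}
\int_0^tfX\hat b\,du=X_0\hat\psi_0^f+\int_0^tX(\ep\Xi^fB\,dW_v)^\wedge+\int_0^tdX\,\hat\psi^f .
\end{equation}
Since $A$ is Hurwitz, $\|x_u\|_p\lesssim1$ and $|\Xi_u^f|\lesssim\int_u^t|f_s|e^{-\gamma(s-u)}ds$.
Taking $X=R$, and using \eqref{eq:Rito} and Young's convolution inequality, we get
\begin{equation}\label{eq:avg}
\Big\|\int_0^tfR\,d\hat\Theta\Big\|_p+\Big\|\int_0^tf\,dR\Big\|_p\lesssim\ep\Big(\int_0^tf^2du\Big)^{1/2}+\ep^2\int_0^t|f|\,du .
\end{equation}

\begin{lemma}\label{lem:mom}
For every $p\ge2$ and $t\ge0$, we have $\|\rho_t\|_p\lesssim1$, where
\[
\rho=1+|x|+|\Lambda^{1/2}(R-\bar R)|+|\Lambda^{-1/2}(F-KR)|+|\Lambda^{-1/2}\tilde F|+|c|/\sqrt\kappa .
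\]
\end{lemma}
\begin{proof}
First, let $\xi$ be as in Lemma~\ref{lem:xi} for $\bar K$.
By \eqref{eq:Kbar} and \eqref{eq:Fbar},
\[
d[\xi^T(\bar F-\bar KR)]=\xi^TL^TdV-\xi^T\bar K\,dR-\tfrac12\ep^2\xi^TR\,du .
\]
The initial value is bounded, since $|\xi_0|\le|\xi_t|\le\sqrt2$.
Thus \eqref{eq:xi1} and \eqref{eq:avg} give $\|\bar K^{-1/2}(\bar F-\bar KR)\|_p\lesssim1$.
The reference $\bar R$ minimizes $|\bar K^{-1/2}(\bar F-\bar KQ)|$ over $Q\in\SO$, so
$|\bar K^{1/2}(R-\bar R)|\le2|\bar K^{-1/2}(\bar F-\bar KR)|$.
Since $\Lambda^\sharp=J+2\kappa I\preceq3\bar K^\sharp$, the bound for $\Lambda^{1/2}(R-\bar R)$ follows from \eqref{eq:z}.

Next, let $\xi$ be as in Lemma~\ref{lem:xi} for $\Lambda$, and put $X=\xi^T(F-KR)$.
By \eqref{eq:K} and \eqref{eq:F},
\begin{equation}\label{eq:X}
dX=\xi^TL^TdV-\xi^TK\,dR+\ep^2\xi^T\Pi(\bar R-R)\,du .
\end{equation}
We have $|X_0|\lesssim1$, $|K\xi|\le|\Lambda\xi|$ and $\|\bar R-R\|_p\lesssim\kappa^{-1/2}$.
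So Lemma~\ref{lem:xi} and \eqref{eq:avg} give $\|X_t\|_p\lesssim1$, which is the bound for $F-KR$.
As this holds at every time, $\|X_u\|_p\lesssim|\Lambda^{1/2}\xi|\le|\Lambda\xi|$.

Third, \eqref{eq:hidden} gives
\begin{equation}\label{eq:Ftilde}
\xi_t^T\tilde F_t=\int_0^t\xi^TF\,d\hat\Theta=\int_0^t\xi^TKR\,d\hat\Theta+\int_0^tX(\ep D\,dW')^\wedge+\int_0^tX\hat b\,du .
\end{equation}
The first two terms on the right are bounded by \eqref{eq:avg} and \eqref{eq:xi1}.
For the last, use \eqref{eq:gordin} with $f=1$, so that $|\Xi^f|\lesssim1$ and $\|\psi^f\|_p\lesssim\ep$.
The diffusion coefficient in \eqref{eq:X} is $\lesssim|L\xi|+\ep|\Lambda\xi|$.
The drift has $L^{2p}$ norm $\lesssim\ep|\Lambda\xi|+\ep^2|\xi||\Pi|\kappa^{-1/2}$.
Lemma~\ref{lem:xi} therefore bounds every term of \eqref{eq:gordin}.

Finally, let $h$ be as in Lemma~\ref{lem:h}.
Since $\cT(K)=0$,
\begin{equation}\label{eq:cint}
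h_t\cdot c_t=\int_0^t\dot h\cdot J^{-1}\cT\big((G-K\bar R)\bar R^T\big)du .
\end{equation}
The previous steps give $\|\Lambda^{-1/2}(G-K\bar R)\|_p\lesssim1$.
By \eqref{eq:alg} and \eqref{eq:h1}, $\|c_t\|_p\lesssim\sqrt{\kappa(t)}$.
\end{proof}

From now on, $N=G-KR$, and $\Delta,z$ are as in \eqref{eq:z}.
A single index $i$, $j$ or $m$ on $N$, $R$, $\bar R$ or $Q$ denotes a row in the eigenbasis.
By the definition of $\rho$,
\begin{equation}\label{eq:rows}
|N_i|\le\rho\sqrt{\lambda_i},\qquad |R_i-\bar R_i|\le\frac{\rho}{\sqrt{\lambda_i}},\qquad z^TJz\le\rho^2,\qquad |\Lambda^{-1}F|+|\Lambda^{-1}G|\lesssim\rho .
\end{equation}

\subsection{The Newton Step}

The following lemma shows that the Newton step hardly depends on its starting point, even when the heading of $\bar R$ is entirely wrong.

\begin{lemma}\label{lem:newton}
$|\Lambda(\cN(R)-\cN(\bar R))|\lesssim\rho^2$.
\end{lemma}
\begin{proof}
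For $i\ne j$, the $(i,j)$ entry of $(J^{-1}\nu(X))^\wedge$ is $(X_{ij}-X_{ji})/(k_i+k_j)$.
We substitute $G=KR+N$ and treat three contributions to $\cN(\bar R)-\cN(R)$.

(i) The terms without $N$ or $c$ give $[I-\Delta+(J^{-1}\nu(K\Delta))^\wedge]\bar R$.
The $i$-th diagonal entry of the bracket is $\frac12|R_i-\bar R_i|^2\le\rho^2/\lambda_i$.
By \eqref{eq:z}, its off-diagonal entries are $-k_jz_iz_j/(k_i+k_j)$.
By \eqref{eq:order}, $\lambda_ik_j/(k_i+k_j)\le2\kappa$, and $|z|^2\le\rho^2/\kappa$.

(ii) The term with $c$, multiplied by $\Lambda$, is $\lesssim|c||R-\bar R|\le\rho^2$ by \eqref{eq:alg}.

(iii) The term of $\Lambda\cN(Q)$ with $N$ has the $i$-th row
\[
\sum_{j\ne i}\frac{\lambda_i}{k_i+k_j}\,(N_i\cdot Q_j-N_j\cdot Q_i)\,Q_j .
\]
Since $|R-\bar R|\le\rho/\sqrt\kappa$, any part whose Lipschitz constant in $Q\in\SO$ is $\lesssim\rho\sqrt\kappa$ obeys the required bound.
This covers every part containing $N_m$ with $m\ne1$.
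It also covers the parts containing $N_1$ in a row $i\ne1$, whose Lipschitz constant is $\lesssim\rho\kappa/\sqrt{\lambda_1}$.
In the first row, $\lambda_1/(k_1+k_j)$ differs from one by at most $2\kappa/\lambda_1$, so for the same reason it can be replaced by one.
What remains is
\[
(N_1\cdot Q_2)Q_2+(N_1\cdot Q_3)Q_3=N_1-(N_1\cdot Q_1)Q_1 .
\]
This depends on the first row of $Q$ only, and it changes by at most $2|N_1||R_1-\bar R_1|\le2\rho^2$.
\end{proof}

\subsection{The Gradient at the True Attitude}

We compare $\sigma^\oo=\nu(GR^T)+c$ with the process
\begin{equation}\label{eq:sigma}
d\sigma=-\ep^2J\sigma\,dt+\nu(L^TdV\,R^T)-\ep JR\,dW,\qquad \sigma_0=0,
\end{equation}
which satisfies exact identities under the posterior.

\begin{lemma}\label{lem:stein}
For $v\in\real3$,
\begin{equation}\label{eq:stein}
\E[\sigma_t|\cG_t]=0,\qquad \E[(v\cdot\sigma_t)R_t|\cG_t]=-\hat vR^\dagger_t .
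\end{equation}
Moreover, $\kappa(t)^{-1/2}\lesssim\delta_t\lesssim\kappa(t)^{-1/2}$.
\end{lemma}
\begin{proof}
Let $\dot h=\ep^2Jh$ with $h_t=v$.
For real $a$, put $R^a_u=e^{a\hat h_u}R_u$, and define $w^a$ by $\hat w^a=(\frac{d}{du}e^{a\hat h})e^{-a\hat h}$, so that $w^a=a\dot h+O(a^2)$.
The pair $(R^a,Z)$ solves \eqref{eq:Rito} and \eqref{eq:Z} with the same $\Theta$ and with
\[
W^a=W+\ep^{-1}\!\int(R^a)^Tw^a\,du,\qquad V^a=V-\int L(R^a-R)\,du .
\]
Both drifts are bounded on $[0,t]$.
Let $\mathcal L^a$ be the Girsanov density that makes $(W^a,V^a,W',W_v)$ a standard Wiener process.
Since $R_0^a$ is still uniform and independent of $x_0$, the expectation $\E[\mathcal L^a\varphi(R_t^a)Y]$ does not depend on $a$, for smooth $\varphi$ and bounded $\cG_t$-measurable $Y$.
The density is differentiable in $L^2$ at $a=0$, with derivative
\[
\int_0^t\langle L\hat hR,dV\rangle-\ep^{-1}\int_0^t\dot h\cdot R\,dW=v\cdot\sigma_t .
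\]
Differentiation with $\varphi=1$ and with $\varphi(R)=R$ gives \eqref{eq:stein}.

The upper bound on $\delta_t$ follows from $\delta_t\le\|R-\bar R\|_2$ and Lemma~\ref{lem:mom}.
For the lower bound, \eqref{eq:J} gives
\begin{equation}\label{eq:energy}
\tfrac{d}{du}(h^TJh)\ge|L\hat h|^2+\ep^{-2}|\dot h|^2,
\end{equation}
so $\|v\cdot\sigma_t\|_2^2\le v^TJ_tv$.
By \eqref{eq:stein}, $\E[(e_1\cdot\sigma)(R-R^*)|\cZ_t]=-\hat e_1R^*$.
Hence $\sqrt\kappa\,\delta_t\ge\E|\hat e_1R^*|\ge\sqrt2-\delta_t$, and the claim follows as $\kappa\ge1$.
\end{proof}

\begin{lemma}\label{lem:res}
$\|\sigma_t^\oo-\sigma_t\|_2\lesssim\ell_t$.
\end{lemma}
\begin{proof}
By \eqref{eq:Rito}, \eqref{eq:F}, \eqref{eq:hidden} and It\^o's formula,
\begin{align*}
d(GR^T)={}&\Gamma\,du+L^TdV\,R^T-\ep G\,d\hat W R^T-\tilde F\,d\hat\Theta\,R^T\\
&+\ep^2\big[\Pi\Delta^T-\Lambda GR^T+(GS+FS')R^T\big]du,
\end{align*}
where $\ep^2S'du=-d\hat\Theta\,d\hat\Theta$, so $|S'|\lesssim1$.
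Apply $\nu$, add the equation of $c$, and subtract \eqref{eq:sigma}.
Using $\nu(\Gamma)=0$ and $\nu(KR\,d\hat WR^T)=JR\,dW$, we obtain
\begin{gather}
d(\sigma^\oo-\sigma)=-\ep^2J(\sigma^\oo-\sigma)\,du+\ep^2r\,du-\nu\big(\ep N\,d\hat WR^T+\tilde F\,d\hat\Theta\,R^T\big),\label{eq:res}\\
r=\nu(\Pi\Delta^T)+\cT(K\Delta)+\cT\big(N(\bar R-R)^T\big)+\nu\big((GS+FS')R^T\big),\nonumber
\end{gather}
with zero initial value.

We first show that $|J^{-1}r|\lesssim\rho^2$.
By \eqref{eq:g}, $\pi_i+\pi_j=1+\kappa\kappa_l-2k_ik_j$.
With \eqref{eq:comp} and \eqref{eq:z}, this yields
\[
\big[\nu(\Pi\Delta^T)+\cT(K\Delta)\big]_l=\Delta_{ij}+\big[(\kappa-k_i)k_j-\pi_i\big]z_iz_j .
\]
The last bracket is $\lesssim\kappa\kappa_3\le2\kappa_l\sqrt{\kappa_i\kappa_j}$ in absolute value, and $|z_iz_j|\le\rho^2/\sqrt{\kappa_i\kappa_j}$.
So this component is $\lesssim\kappa_l\rho^2$.
For $X=N(\bar R-R)^T$, \eqref{eq:rows} gives $|\kappa-k_j||X_{ij}|\le\rho^2\sqrt{\lambda_i\lambda_j}\le2\kappa_l\rho^2$.
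The last term of $r$ is covered by \eqref{eq:alg} and \eqref{eq:rows}.

Now let $h$ be as in Lemma~\ref{lem:h}, and integrate $d[h\cdot(\sigma^\oo-\sigma)]$.
The term with $r$ is $\int\dot h\cdot J^{-1}r\,du$, whose $L^2$ norm is $\lesssim\ell_t$.
The integrals against $W$ and $W'$ have coefficients $\lesssim\ep|J^{1/2}h|\rho$, so they are bounded by \eqref{eq:h2}.
It remains to bound
\[
\mathcal I=\int_0^th\cdot\nu(\tilde F\hat bR^T)\,du .
\]
Take $f=e^{\mu}$, and put $\Xi=e^{-\mu}\Xi^f$ and $\psi=\ep\Xi x$.
Then $\psi_t=0$, and
\begin{equation}\label{eq:psi}
b\,du=\ep^2\kappa\psi\,du+\ep\Xi B\,dW_v-d\psi,\qquad |\Xi_u|\lesssim\min\Big\{1,\sqrt{t-u},\frac1{\ep\sqrt{\kappa(u)}}\Big\}.
\end{equation}
The last bound uses $e^{\mu_s-\mu_u}\le(\ep^2\kappa(u)(s-u))^{-1/2}$, which follows from \eqref{eq:mu}.
The matrix $X=\tilde F\hat\psi R^T$ vanishes at both $0$ and $t$, and $\psi$ has no covariation with $\tilde F$ or $R$.
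It\^o's formula for $h\cdot\nu(X)$ therefore gives
\begin{align*}
\mathcal I={}&\ep^2\int_0^th\cdot\big[\kappa\nu(X)-\cT(X)\big]du\\
&+\int_0^th\cdot\nu\big(\tilde F(\ep\Xi B\,dW_v)^\wedge R^T+\tilde F\hat\psi\,dR^T+F\,d\hat\Theta\,\hat\psi R^T+F\,d\hat\Theta\,\hat\psi\,dR^T\big).
\end{align*}
By \eqref{eq:psi}, $\sqrt\kappa\,|\Lambda^{-1/2}X|\lesssim\rho^2$.
Together with \eqref{eq:alg} and $\sqrt\kappa\,|J^{1/2}h|\le|Jh|$, this shows that the first line has an integrand $\lesssim|\dot h|\rho^2$.
For the second line, \eqref{eq:alg} gives, for any matrix $O$,
\[
|h\cdot\nu(\tilde FO)|\lesssim|J^{1/2}h|\,\rho|O|,\qquad |h\cdot\nu(FO)|\lesssim|Jh|\,\rho|O| .
\]
The drifts of $R$ and $\Theta$ are $\lesssim\ep\rho$, their diffusion coefficients are $\lesssim\ep$, and $|\psi_u|\lesssim\ep\rho\min\{1,\sqrt{t-u}\}$.
So the second line has a drift $\lesssim|\dot h|\rho^3$ and a diffusion coefficient $\lesssim(\ep|J^{1/2}h|+\sqrt{t-u}\,|\dot h|)\rho^2$.
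Lemmas~\ref{lem:h} and \ref{lem:mom} give $\|\mathcal I\|_2\lesssim\ell_t$.
\end{proof}

\begin{proposition}\label{prop:oracle}
For all $t$, $\|\Lambda(R^\dagger_t-R^\oo_t)\|_2\lesssim\ell_t$.
Consequently,
\begin{equation}\label{eq:D}
\cD:=\frac12\int_0^T\E|L(R^\dagger-R^\oo)|^2dt\lesssim1+\ep^2T .
\end{equation}
\end{proposition}
\begin{proof}
Since $\cN(R)=R+(J^{-1}\sigma^\oo)^\wedge R$,
\[
R-R^\oo=\big[\cN(R)-\cN(\bar R)\big]-\big(J^{-1}(\sigma^\oo-\sigma)\big)^\wedge R-(J^{-1}\sigma)^\wedge R .
\]
Condition on $\cG_t$, for which $R^\oo_t$ is measurable, and multiply by $\Lambda$.
The first two terms are bounded by Lemmas~\ref{lem:mom}, \ref{lem:newton}, \ref{lem:res} and \eqref{eq:alg}.
By \eqref{eq:stein}, the third becomes $\sum_l\Lambda\kappa_l^{-1}\hat e_l^2R^\dagger$, which is bounded by \eqref{eq:alg}.
Then \eqref{eq:D} follows from \eqref{eq:budget}.
\end{proof}

\section{Comparison with the Bayesian Filter}

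We now integrate out the bias, using two classical results.
The first concerns conditionally Gaussian systems \cite[Theorems 12.6 and 12.7]{ls}.
Suppose $\zeta$ follows \eqref{eq:lin} from an independent Gaussian initial value, and $\mathrm{vec}\,dZ=(\mathsf C\zeta+\mathsf c)dt+dV'$ for an independent standard Wiener process $V'$.
If the coefficients are bounded nonanticipative functionals of $Z$, then the path of $\zeta$ up to time $t$ is Gaussian given $\cZ_t$, and the conditional mean and covariance of $\zeta_t$ obey \eqref{eq:KB}.
The second is a consequence of Girsanov's theorem \cite[Chapter 7]{ls}, \cite{weissman}.
If $Z$ has unit Wiener noise and square integrable $\cZ_t$-adapted drifts $a$ and $a'$ under two equivalent laws, then the divergence of the first law from the second is $\frac12\E\int|a-a'|^2dt$, with the expectation under the first.

Fix $T$.
We may assume that the coefficients of \eqref{eq:lin} are bounded.
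Indeed, replace $F$ in \eqref{eq:hidden} and \eqref{eq:newton} by $F\min\{1,\chi/|F|\}$.
By \eqref{eq:F}, $\sup_{t\le T}|F_t|$ has Gaussian tails.
So $R^\oo$, the filter and the smoother change only on an event whose probability decays faster than any power of $\chi$, while the moments of the modified $R^\oo$ grow at most polynomially in $\chi$.
Hence the modified $R^\oo$ converges to the original in $L^2$, uniformly on $[0,T]$.
The constants below do not depend on $\chi$, and Fatou's lemma removes the truncation.

\subsection{Relative Entropy}

\begin{proof}[Proof of \eqref{eq:a} and \eqref{eq:b}]
Let $\mathbb P$ be the true law on $\cG_T$.
The innovation $V^\dagger=Z-\int LR^\dagger dt$, together with $W'$ and $W_v$, is a standard $\cG_t$-Wiener process.
Define $\mathbb Q$ by
\[
\frac{d\mathbb Q}{d\mathbb P}=\exp\Big(\int_0^T\langle L(R^\oo-R^\dagger),dV^\dagger\rangle-\frac12\int_0^T|L(R^\oo-R^\dagger)|^2dt\Big).
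\]
As $\sup_{t\le T}|\zeta_t|$ has Gaussian tails, Novikov's condition holds on short intervals, and $\mathbb Q$ is a probability measure.
Clearly $\KL(\mathbb P\|\mathbb Q)=\cD$.

Under $\mathbb Q$, the pair $(\zeta,Z)$ is the conditionally Gaussian system above.
Thus the proposed filter is exact under $\mathbb Q$, and $\mathcal Q_T$ is the $\mathbb Q$-posterior of the bias path.
The $\cZ_t$-adapted drift of $Z$ is $LR^*$ under $\mathbb P$ and $LR^\f$ under $\mathbb Q$.
Restrict both laws to $(x,Z)$ and apply the chain rule for relative entropy to get
\[
\frac12\int_0^T\E|L(R^*-R^\f)|^2dt+\E\,\KL(\mathcal P_T\|\mathcal Q_T)\le\cD .
\]
Both claims follow from \eqref{eq:D}.
\end{proof}

\subsection{Posterior Means}

The remaining estimates concern variables that are not measured directly.
For a given measurement path, the \emph{frozen model} is the ordinary linear Gaussian model whose deterministic coefficients are the realized coefficients of \eqref{eq:lin}.
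In this model, let $\Psi(t,s)$ be the transition matrix of $\mathsf A$, and $\Sigma^0_s$ the unconditional covariance of $\zeta_s$.
For a bounded deterministic matrix function $O_t$ and $s\le t$, define
\[
\vartheta(s,t)=|O_t\Psi(t,s)(\Sigma_s^0)^{1/2}| .
\]
This is the standard deviation, in the frozen model, of the conditional mean of $O_t\zeta_t$ given the state up to time $s$.

\begin{lemma}\label{lem:transport}
Let $y_t=O_t(\E[\zeta_t|\cZ_t]-\zeta_t^\f)$.
For every bounded $\cZ_t$-progressive process $\phi$,
\[
\E\int_0^T\phi\cdot y\,dt\le\cD+4\,\E\iint_{0<s<t<T}|\phi_s||\phi_t|\,\vartheta(s,s)\vartheta(s,t)\,ds\,dt .
\]
\end{lemma}
\begin{proof}
Let $\iota_t=\int_0^t\phi\cdot O(\zeta-\zeta^\f)\,du$.
Under $\mathbb Q$, append $\int\phi\cdot O\zeta\,du$ to the state.
The Kalman--Bucy equations show that $\iota_t$ is conditionally Gaussian, and that its conditional covariance $g$ with $\zeta_t$ solves
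\[
\dot g=(\mathsf A-\Sigma\mathsf C^T\mathsf C)g+\Sigma O^T\phi,\qquad g_0=0 .
\]
Its conditional mean $\bar\iota$ is a martingale with quadratic variation $\int|\mathsf Cg|^2dt$.
Its conditional variance at $T$ is $2\mathcal V-\int_0^T|\mathsf Cg|^2dt$, where $\mathcal V=\int_0^T\phi\cdot Og\,dt$.
Hence
\[
\E_{\mathbb Q}\,e^{\iota_T-\mathcal V}=\E_{\mathbb Q}\exp\Big(\bar\iota_T-\frac12\int_0^T|\mathsf Cg|^2dt\Big)\le1 .
\]
The entropy inequality $\E X\le\KL(\mathbb P\|\mathbb Q)+\log\E_{\mathbb Q}e^X$ gives $\E\int\phi\cdot y\,dt=\E\iota_T\le\cD+\E\mathcal V$.

Now freeze $\phi$ along with the coefficients.
The equation of $g$ shows that $2\mathcal V$ is the variance of $\int\phi\cdot O(\zeta-\zeta^\f)dt$ in the frozen model.
This is at most twice the sum of the variances of $\int\phi\cdot O\zeta\,dt$ and $\int\phi\cdot O\zeta^\f dt$.
For $s<t$, the two-time covariances of $\zeta$ and $\zeta^\f$ are $\Psi(t,s)\Sigma_s^0$ and $\Psi(t,s)(\Sigma_s^0-\Sigma_s)$, where $0\preceq\Sigma^0_s-\Sigma_s\preceq\Sigma_s^0$.
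The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of \eqref{eq:c}]
Take $O\zeta=x$.
Then $\vartheta(s,t)\lesssim e^{-\gamma(t-s)}$, so Lemma~\ref{lem:transport} gives $\E\int\phi\cdot y\,dt\le\cD+M_1\E\int|\phi|^2dt$ for some $M_1\lesssim1$.
Choose $\phi=y\,1_{\{|y|\le a\}}/(2M_1)$ and let $a\to\infty$.
This yields $\E\int|x^*-x^\f|^2dt\le4M_1\cD$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:d}]
Take $O\zeta=(\Lambda^{-1/2}\tilde F,\,c/\sqrt\kappa)$, and let $\omega=\min\{1,\ep^2\kappa\}$.
We claim that
\begin{equation}\label{eq:decay}
\|\vartheta(s,t)\|_2\lesssim e^{-\gamma a},\qquad a=\int_s^t\omega\,du .
\end{equation}
Choose $u_*\in[s,t]$ with $\int_s^{u_*}\omega\,du=a/2$.
Then $u_*-s\ge a/2$ and $\mu_{u_*}\ge a/2$.

Let $\vartheta_F$ denote the part of $\vartheta$ that comes from $\tilde F$.
The covariance of $x$ decays exponentially, and its conditional mean at a time $u\ge s$ is $e^{A(u-s)}x_s$.
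So, by the first equality in \eqref{eq:Ftilde}, the conditional mean of $\xi_t^T\tilde F_t$ has frozen variance
\[
\lesssim\ep^2\int_0^t|\xi^TF|^2e^{-\gamma(u-s)_+}du .
\]
By \eqref{eq:rows}, $\E|\xi^TF|^2\lesssim|\Lambda\xi|^2$.
Splitting the integral at $u_*$ and using \eqref{eq:xi1} proves \eqref{eq:decay} for $\vartheta_F$.
By \eqref{eq:cint}, \eqref{eq:alg} and Minkowski's inequality, the part that comes from $h_t\cdot c_t/\sqrt{\kappa(t)}$ has $L^2$ norm
\[
\lesssim\kappa(t)^{-1/2}\int_0^t\sqrt\kappa\,|\dot h|\,\|\vartheta_F(\min\{s,u\},u)\|_2\,du .
\]
By \eqref{eq:h1} at the terminal time $u_*$ and \eqref{eq:mu}, the integral over $[0,u_*]$ is $\lesssim\sqrt{\kappa(u_*)}\,|h_{u_*}|\le\sqrt{\kappa(t)}\,e^{-a/4}$.
The integral over $[u_*,t]$ is $\lesssim\sqrt{\kappa(t)}\,e^{-\gamma a/2}$.
This proves \eqref{eq:decay} after decreasing $\gamma$.

Apply Lemma~\ref{lem:transport} with $\phi=\ep\sqrt\omega\,y/|y|$, taken as zero where $y=0$.
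Since $2\sqrt{\omega_s\omega_t}\le\omega_s+\omega_t$,
\begin{equation}\label{eq:y}
\ep\int_0^T\sqrt\omega\,\E|y|\,dt\lesssim\cD+\ep^2\iint_{0<s<t<T}(\omega_s+\omega_t)e^{-\gamma\int_s^t\omega}ds\,dt\lesssim1+\ep^2T .
\end{equation}
Finally, $R^*-R^\f=\E[R^\dagger-R^\oo|\cZ_t]+(\E[R^\oo|\cZ_t]-R^\f)$.
Proposition~\ref{prop:oracle}, \eqref{eq:newton} and \eqref{eq:alg} give
\[
\E|R^*-R^\f|\lesssim\ell_t/\kappa+\E|y|/\sqrt\kappa .
\]
By Lemma~\ref{lem:stein}, $\ep^2/(\delta_t(\delta_t+\ep))\lesssim\ep\sqrt{\kappa\omega}\le\ep^2\kappa$.
Thus \eqref{eq:d} follows from \eqref{eq:budget} and \eqref{eq:y}, and Theorem~\ref{thm:main} is proved.
\end{proof}

\section{Conclusion}

In this paper, we have shown that, under Assumption~\ref{as}, two matrix Fisher parameters and one Kalman filter with $12+n$ states reproduce the Bayesian estimates of attitude and gyro bias with a loss of at most $M(1+\ep^2T)$.
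The same constant applies to acquisition from a completely unknown attitude, to outages, to a single reference direction, and to arbitrarily precise sensors.
The reason is that the gradient of the matrix Fisher exponent, which MFG uses to express correlation, linearizes the conditional attitude problem in every direction that is known accurately, whatever the error in the other directions.

The bounds are integrated in time.
The constant $M$ has not been optimized, and no numerical study is reported.
The proof uses the mean reversion of the bias, and it does not cover a pure random walk, measurement schedules that depend on the data, or anisotropic noise in an individual vector sensor.

\appendix[Proofs of Lemmas \ref{lem:h} and \ref{lem:xi}]

\begin{proof}[Proof of Lemma~\ref{lem:h}]
The identity $\frac{d}{du}|h|^2=2\ep^2h^TJh$ gives $|h_u|\le e^{-\mu_u}$ and the first part of \eqref{eq:h2}.
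By \eqref{eq:energy},
\begin{equation}\label{eq:kin}
\int_0^s|\dot h|^2du\le\ep^2h_s^TJ_sh_s ,
\end{equation}
and integration in $s$ gives the second part.

Let $t_0=t$ and $t_{j+1}=\max\{0,\,t_j-1/(4\ep^2\kappa(t_j))\}$, until zero is reached.
On the window $[t_{j+1},t_j]$, the inequality $\frac{d}{du}\kappa^{-1}\le\ep^2$ gives $\kappa\le\frac43\kappa(t_j)$.
Let $\dot w=\ep^2Jw$, where $w$ at time $t_j$ is a unit eigenvector of $J$ for $\kappa(t_j)$.
By \eqref{eq:kin} for $w$ and the Cauchy--Schwarz inequality, $\int|\dot w|\,du\le\frac12$ over the window, so $|w|\ge\frac12$ there.
By \eqref{eq:facts} and $k_3\ge0$,
\[
\tfrac{d}{du}(h\times w)=\ep^2J^\sharp(h\times w),\qquad J^\sharp\succeq(\kappa_1+\kappa_2)I\succeq\kappa_3I .
\]
Therefore $\int\ep^2\kappa_3|h\times w|\,du\le|h_{t_j}|$ over the window.
Decomposing $h$ along and normal to $w$ gives $|w||\dot h|\le|h||\dot w|+\ep^2\kappa_3|h\times w|$.
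Hence
\begin{equation}\label{eq:window}
\int_{t_{j+1}}^{t_j}|\dot h|\,du\le3\beta_j,\qquad \beta_j=e^{-\mu_{t_j}} .
\end{equation}
If $t_{j+1}>0$, put $r=\kappa(t_{j+1})/\kappa(t_j)\le\frac43$.
By \eqref{eq:mu}, $\beta_{j+1}\le\beta_j/(1+r/4)$.
Since $r/(1+r/4)^2\le\frac34$ for $r\le\frac43$,
\begin{equation}\label{eq:geo}
\kappa(t_j)\beta_j^2\le(3/4)^j\kappa(t)\qquad\text{whenever }t_j>0 .
\end{equation}
Together with \eqref{eq:window}, this proves the first part of \eqref{eq:h1}.

Next, let $\dot m=\ep^2(1-\kappa m)$ with $m_0=1$, and define $\ell=(\kappa m)^{1/4}$.
Since $\frac{d}{dt}(\kappa m)\ge\ep^2\kappa(1-2\kappa m)$, we have $\kappa m\ge\frac12$.
Thus $m_t\ge\beta_jm_{t_j}\ge\beta_j/(2\kappa(t_j))$.
With \eqref{eq:geo}, this gives $\beta_j^4\le\beta_j^3\le2(3/4)^j\ell_t^4$.
Summing \eqref{eq:window} proves the second part of \eqref{eq:h1}.

The equation of $m$ gives $\ep^2\int_0^T\kappa m\,dt\le1+\ep^2T$, so $\ep^2\int_0^T\ell^2dt\lesssim1+\ep^2T$.
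Let $\tau=\tr(J^{-1})\in[1/\kappa,3/\kappa]$.
By \eqref{eq:order} and \eqref{eq:J},
\[
|L\Lambda^{-1}|^2\le\frac{\Gamma_{11}}{\kappa_2^2}+\frac{\Gamma_{22}+\Gamma_{33}}{\kappa_1^2}\le\tr(J^{-1}\Gamma^\sharp J^{-1})\le3\ep^2-\dot\tau .
\]
Also, $\sqrt{m/\tau}\le\ell^2\le\sqrt{3m/\tau}$ and $\tau/m\le6$.
Integration by parts gives
\[
-\int_0^T\dot\tau\sqrt{m/\tau}\,dt=-2\big[\sqrt{m\tau}\big]_0^T+\int_0^T\dot m\sqrt{\tau/m}\,dt\le2\sqrt3+\sqrt6\,\ep^2T .
\]
These inequalities prove \eqref{eq:budget}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:xi}]
Let $q=k_3+2\kappa\in[2\kappa,\frac52\kappa]$ and $Y=K+qI$, so that $\Lambda\preceq Y\preceq3\Lambda$.
Lemma~\ref{lem:gain} gives $\dot q\ge\ep^2(\varpi-\frac52\kappa^2)$, and \eqref{eq:g} gives $g_i\le k_i^2+k_i\kappa+\frac12\kappa^2+\varpi$.
Therefore,
\[
-g_i+\ep^{-2}\dot q+2\lambda_i(k_i+q)\ge k_i^2+5k_i\kappa+\kappa^2\ge\lambda_i^2,
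\]
which shows that $\dot Y+2\ep^2\Lambda Y\succeq\Gamma+\ep^2\Lambda^2$.
Thus $\cE=\xi^TY\xi$ satisfies $\cE_t\le3$ and
\[
\dot\cE\ge|L\xi|^2+\ep^2|\Lambda\xi|^2\ge\tfrac13\ep^2\kappa\cE .
\]
Hence $\cE_s\le3e^{-\mu_s/3}$, which proves the first part of \eqref{eq:xi1}.
The second follows from $\mu_u\ge\ep^2(t-u)$ and
\[
\ep^2\int_0^t|\Lambda\xi|\,du\le\ep\int_0^t\dot\cE^{1/2}du\le\Big(\int_0^t\frac{\dot\cE}{\sqrt\cE}\,du\Big)^{1/2}\Big(\ep^2\int_0^t\sqrt\cE\,du\Big)^{1/2}\lesssim1 .
\]
For $\bar K$, the same argument applies to $\cE=\xi^T\bar K\xi$, since \eqref{eq:Kbar} gives $\dot\cE\ge|L\xi|^2+\ep^2|\bar K\xi|^2\ge\frac12\ep^2\cE$.

Finally, $\Lambda\succeq\kappa I$ implies
\[
\tfrac{d}{du}\big(\sqrt q\,|\xi|\big)\ge\frac{\dot q+2\ep^2\kappa q}{2\sqrt q}|\xi|\ge\frac{\ep^2(\varpi+\kappa^2)}{2\sqrt q}|\xi| .
\]
At time $t$, $\sqrt q\,|\xi|\le\sqrt{\cE_t}\le\sqrt3$.
Integrating and using $|\Pi|\lesssim\varpi+\kappa^2$ yields \eqref{eq:xi2}.
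\end{proof}

\end{document}
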